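# Sharp Outage Asymptotics of Large Rayleigh Product Channels: a Discrete String Equation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems describe the capacity of a large Rayleigh product channel near its mean, but they do not determine small outage probabilities. We derive a closed-form outage formula with *relative* error $O(N^{-2})$. It applies to products of any fixed number of independent matrices with i.i.d. complex Gaussian entries, when all dimensions are comparable to $N$ and the signal-to-noise ratio stays in a compact subset of $(0,\infty)$. For each $\varepsilon>0$, the error is uniform over all rates from $\varepsilon N$ to the ergodic capacity plus a small multiple of $N$. In particular, we obtain the exponent and the prefactor of outage probabilities of size $e^{-cN^2}$. The proof reduces the Laplace transform of the capacity to an exact recurrence, which is the critical point equation of a strictly convex function.

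## I. Introduction

A Multi-Input Multi-Output (MIMO) link whose signal passes through successive clusters of scatterers is modeled by a product of independent Gaussian matrices [1], [2]. If the channel stays constant over a codeword, its reliability is governed by the outage probability, that is, by the lower tail of the instantaneous capacity.

The mean capacity of product channels was studied in [2]–[4]. For two factors, Zheng, Wei, Speicher, Müller, Hämäläinen and Corander [5] proved a Central Limit Theorem (CLT), with an explicit variance when the two antenna arrays have equal size. Zhang and Song [6] allowed unequal arrays and spatial correlation, and obtained errors $O(1/N)$ for the mean, the variance and the characteristic function. They treated the information density in [7]. Gaussian fluctuations for longer products were studied by Gorin and Sun [8]. Tail results are available in two other settings. At fixed dimensions and high Signal-to-Noise Ratio (SNR), there are the Diversity-Multiplexing Tradeoff (DMT) of [9] and the small-ball asymptotics of [10]. For a single Gaussian matrix, the large-system outage exponent was found in [11], and Painlevé methods were developed in [12], [13].

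The Gaussian approximations in [5]–[7] control absolute errors, so they give no asymptotic value for the outage probability at a fixed fraction of the ergodic rate. We are not aware of such a value in the literature for two or more factors. Our main result, Proposition 3, gives one formula with relative error $O(N^{-2})$ for the Gaussian window, the moderate deviations and the lower large deviations. It holds for every fixed number of uncorrelated factors, comparable dimensions, SNR in a compact subset of $(0,\infty)$, and rates from $\varepsilon N$ to slightly above the ergodic rate. The capacity CLT and the variance formula of [5] follow as special cases. The result also shows that the Gaussian approximation has the wrong exponent at all but isolated fractions of the ergodic rate.

The method draws on several earlier ideas. Nonlinear recurrences, known as string equations or Freud equations, are a classical route to asymptotics of orthogonal polynomials [14]–[16]. Related recurrences occur for Bogoyavlensky lattices [17]. As a formal power series, our Laplace transform counts constellations. In that setting the Toda equation (15) is known [18], and the system (5), with the opposite sign of $q$, belongs to the enumeration of colored planar maps [19]. The form of our constant term was suggested by the genus-one formula of [20], and the final inversion follows Lugannani and Rice [21]. Our contribution is to derive the recurrence for the product channel and to control it by convexity, which gives rigorous asymptotics beyond the perturbative range.

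Section II introduces the model. Section III states the expansion of the Laplace transform, and Section IV proves it. Section V gives the outage formula and its consequences, and Section VI concludes. The remaining proofs are in the Appendices.

*Notations.* The conjugate transpose is $(\cdot)^\dagger$, the imaginary unit is $\imath$, the coordinate vectors are $\mathbf e_l$, and $\mathbf 1$ is the all-ones vector. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

## II. Rayleigh Product Channels with Several Factors

### A. Channel Model

Fix $M\ge1$ and put $p=M+2$. There are $n_1=T$ transmit antennas, $n_{p-1}=R$ receive antennas, and clusters of $n_2,\dots,n_{p-2}$ scatterers. Let $\mathbf G_1,\dots,\mathbf G_M$ be independent, where $\mathbf G_l$ is $n_{l+1}\times n_l$ with i.i.d. $\mathcal{CN}(0,1)$ entries. The channel matrix is

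$$\mathbf H=\frac{\mathbf G}{\sqrt{n_2\cdots n_{p-1}}},\qquad \mathbf G=\mathbf G_M\cdots\mathbf G_1. \tag{1}$$

The model of [5] is the case $M=2$. With $\gamma$ denoting the SNR, we fix $K\ge1$ and consider the regime

$$N\to\infty,\qquad N/K\le n_l\le KN,\qquad 1/K\le\gamma\le K. \tag{2}$$

The ratios $n_l/N$ need not converge, and the dimensions may coincide.

### B. Capacity and Outage Probability

With isotropic Gaussian input and a channel known to the receiver, the instantaneous capacity in nats and the outage probability are

$$\mathcal I=\log\det(\mathbf I+q\,\mathbf G^\dagger\mathbf G),\qquad q=\frac{\gamma}{n_2\cdots n_{p-1}},\qquad P_{\rm out}(r)=\Pr\{\mathcal I\le r\}. \tag{3}$$

We treat the Laplace variable $k$ as one more dimension and write

$$\mathbf a=(a_1,\dots,a_p)=(n_1,\dots,n_{p-1},k),\qquad \tau(\mathbf a)=\mathbb E\,e^{-k\mathcal I}. \tag{4}$$

Shifts and derivatives in $\mathbf a$ are always taken at fixed $q$. When only $k$ varies we write $\tau(k)$, which is an entire function. We also put $\theta=q\,\partial/\partial q$, $\partial_l=\partial/\partial a_l$ and $\partial=\partial_1+\dots+\partial_p$.

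## III. Laplace Transform of Channel Capacity

### A. The Limiting System

All our formulas are expressed through the solution $\boldsymbol\alpha$ of

$$a_l=\alpha_l+\sum_{j\ne l}\beta_j,\qquad \beta_j=q\prod_{i\ne j}\alpha_i,\qquad 1\le l,j\le p. \tag{5}$$

Let $\boldsymbol\Lambda=(\partial a_l/\partial\alpha_j)$ be the Jacobian matrix of this polynomial map. Put

$$D=q\prod_i\alpha_i,\qquad u_{lj}=q\prod_{i\ne l,j}\alpha_i\quad(l\ne j),\qquad U_l=\sum_{j\ne l}u_{lj},\qquad B_2=\sum_{l<j}\beta_l\beta_j,$$

so that $a_l=\alpha_l(1+U_l)$. Define

$$F_0=-\frac12\sum_l a_l^2\log(1+U_l)+\frac12\sum_{l<j}(a_l-a_j)^2\log(1+u_{lj})+\frac M2\big((p+1)D+3B_2\big), \tag{6}$$

$$F_1=\frac1{12}\sum_l\log(1+U_l)-\frac1{12}\sum_{l<j}\log(1+u_{lj})-\frac1{24}\log\det\boldsymbol\Lambda, \tag{7}$$

$$\sigma_k^2=\log\frac{\prod_{l<p}(1+u_{lp})}{1+\sum_{l<p}u_{lp}},\qquad \rho(k)=\sum_{l<p}a_l\log(1+u_{lp})-M\beta_p-k\sigma_k^2. \tag{8}$$

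Under the scaling $(\mathbf a,q)\mapsto(\lambda\mathbf a,\lambda^{-M}q)$, the quantities $\boldsymbol\alpha$, $F_0$ and $F_1$ are homogeneous of degrees $1$, $2$ and $0$. For $L>1$, let

$$\mathcal K=\{(\mathbf a,q):\ 1/L\le a_l\le L\ \ (l<p),\quad 0\le a_p\le L,\quad 0\le q\le L\}.$$

**Lemma 1.** *If $a_1,\dots,a_{p-1}>0$ and $a_p,q\ge0$, then (5) has a unique nonnegative solution. This solution and the functions (6)–(8) extend holomorphically to the set $\mathcal U$ of complex points within a sufficiently small distance of $\mathcal K$, and $\boldsymbol\Lambda$ is invertible there. Both $F_0$ and $F_1$ vanish if $q=0$ or $a_p=0$. Moreover,*

$$\partial_pF_0=-\rho,\qquad \partial_p^2F_0=\sigma_k^2,\qquad \theta\rho=\beta_p,\qquad \theta F_0=-D-B_2, \tag{9}$$

$$-\theta^2F_0=D=q\,a_1\cdots a_p\,e^{\partial^2F_0},\qquad (\theta^2+D\partial^2)F_1=-\frac D{12}\partial^4F_0. \tag{10}$$

*Proof.* See Appendix A. ∎

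By scaling, these functions are defined for complex $k$ within distance $cN$ of $[0,LN]$. Negative values of $k$ always refer to this continuation.

### B. Asymptotic Expansion, Mean and Variance

**Proposition 1.** *Fix $M\ge1$ and $L>1$. There are $\delta_1>0$ and holomorphic functions $F_2,F_3,\dots$ on $\mathcal U$ such that, for every integer $g_0\ge1$ and every $A>0$, as $N\to\infty$,*

$$\tau(\mathbf a)=\exp\Big(\sum_{g=0}^{g_0}N^{2-2g}F_g(\mathbf a/N,N^Mq)\Big)\big(1+O(N^{-2g_0})\big), \tag{11}$$

*uniformly for $N/L\le n_l\le LN$, $\ 0<N^Mq\le L$, $\ -\delta_1N\le\operatorname{Re}k\le LN/2$ and $|\operatorname{Im}k|\le\sqrt{A\log N}$.*

*Proof.* See Section IV. ∎

By homogeneity, the first two terms in the exponent are $F_0(\mathbf a,q)+F_1(\mathbf a,q)$. As a check on the constants, take $M=1$ and $n_1=n_2=k=q=1$. Then every $\alpha_l$ equals $1/2$ and $F_0+F_1\approx-0.5161$. The exact value is $\log\int_0^\infty e^{-x}(1+x)^{-1}dx\approx-0.5169$.

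At $k=0$, we have $\alpha_p=0$ and $\alpha_l=n_l-b$ for $l<p$, where $b$ is the unique root in $(0,\min n_l)$ of $b=q\prod_{l<p}(n_l-b)$. Hence

$$\mu:=\rho(0)=\sum_{l<p}n_l\log\frac{n_l}{n_l-b}-Mb,\qquad \sigma_0^2=\sum_{l<p}\log\frac{n_l}{n_l-b}-\log\Big(1+\sum_{l<p}\frac b{n_l-b}\Big). \tag{12}$$

**Corollary 1.** *In the regime (2), for each fixed $j\ge1$, the $j$-th cumulant of $\mathcal I$ is $(-1)^j\partial_p^j(F_0+F_1)|_{k=0}+O(N^{-2-j})$. In particular, $\mathbb E\,\mathcal I=\mu+O(N^{-1})$ and $\operatorname{Var}\mathcal I=\sigma_0^2+O(N^{-2})$.*

*Proof.* Take logarithms in (11) with $2g_0\ge j+2$, and apply Cauchy's estimate to the remainder on $|k|\le1$. The $j$-th derivative of the $g$-th term is $O(N^{2-2g-j})$. ∎

For $M=2$ and $R=T$, put $u=b/(T-b)$. Then $\sigma_0^2=\log\frac{\gamma(1+u)^2}{\gamma+2u^2(1+u)}$. This is [5, Proposition 3], where the root $\omega_r$ equals $-u$.

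## IV. Bilinear Identities and the String Equation

This section proves Proposition 1. The starting point is a set of exact relations between channels of neighboring sizes.

**Lemma 2.** *Let $n_1,\dots,n_{p-1}\ge2$, $k\in\mathbb R$ and $q>0$. For $1\le l\le p$,*

$$\theta\log\frac{\tau(\mathbf a)}{\tau(\mathbf a+\mathbf e_l)}=q\Big(\prod_{j\ne l}a_j\Big)\frac{\tau(\mathbf a+\mathbf 1)\,\tau(\mathbf a+\mathbf e_l-\mathbf 1)}{\tau(\mathbf a)\,\tau(\mathbf a+\mathbf e_l)}, \tag{13}$$

$$a_l+\theta\log\frac{\tau(\mathbf a)}{\tau(\mathbf a+\mathbf e_l-\mathbf 1)}=a_l\,\frac{\tau(\mathbf a-\mathbf 1)\,\tau(\mathbf a+\mathbf e_l)}{\tau(\mathbf a)\,\tau(\mathbf a+\mathbf e_l-\mathbf 1)}, \tag{14}$$

$$-\theta^2\log\tau(\mathbf a)=q\,a_1\cdots a_p\,\frac{\tau(\mathbf a+\mathbf 1)\,\tau(\mathbf a-\mathbf 1)}{\tau(\mathbf a)^2}. \tag{15}$$

*Proof.* See Appendix B. ∎

We now increase the coordinates of $\mathbf a$ one at a time, in cyclic order. Write an integer $m$ as $m=l+pj$ with $1\le l\le p$. Define $\mathbf a^{(0)}=\mathbf a$ and $\mathbf a^{(m)}-\mathbf a^{(m-1)}=\mathbf e_l$, so that $\mathbf a^{(m+p)}=\mathbf a^{(m)}+\mathbf 1$. Put

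$$c_m=a_l+j,\qquad \tau_m=\tau(\mathbf a^{(m)}),\qquad \xi_m=c_m\frac{\tau_m\,\tau_{m-p-1}}{\tau_{m-1}\,\tau_{m-p}}.$$

A *window* is a set $W$ of $p-1$ consecutive integers.

**Proposition 2 (String equation).** *Let $k\in\mathbb R$ and $q>0$. As long as all dimensions involved are at least two,*

$$\xi_m+q\sum_{W\ni m}\ \prod_{i\in W}\xi_i=c_m,\qquad\quad -\theta^2\log\tau(\mathbf a)=q\,\xi_1\cdots\xi_p. \tag{16}$$

*Proof.* The coordinates of $\mathbf a^{(m-1)}$ are $c_m,\dots,c_{m+p-1}$, in cyclic order. Apply (13) at this point. Since products of consecutive $\xi_i$ telescope, it reads

$$y_m:=\theta\log(\tau_{m-1}/\tau_m)=q\,\xi_{m+1}\cdots\xi_{m+p-1}.$$

At the same point, (14) reads $\xi_m=c_m-y_{m-1}-\dots-y_{m-p+1}$. This proves the first identity. The second is (15), again by telescoping. ∎

*Proof of Proposition 1.* In Steps 1–4, $k$ is real and lies in $[-2\delta_1N,LN]$. Put $h=1/N$, divide $\mathbf a$, $c_m$ and $\xi_m$ by $N$, and multiply $q$ by $N^M$, keeping the same letters. The recurrence in (16) is unchanged. Now $c_{l+pj}=a_l+jh$ and $-\theta^2\log\tau=N^2q\,\xi_1\cdots\xi_p$.

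We only use indices $|m|=O(\sqrt N)$. Call an index *special* if it is divisible by $p$, and *ordinary* otherwise. For large $N$, we have $c_m\in[1/(2L),2L]$ at ordinary indices and $c_s\in[-3\delta_1,2L]$ at special ones. We take $\delta_1\le1/6$.

**Step 1: a priori bounds.** At ordinary indices, $\xi_m>0$ by definition. A window contains at most one special index. At a special index $s$, the recurrence therefore gives

$$\xi_s=\frac{c_s}{1+S_s},\qquad S_s=q\sum_{W\ni s}\ \prod_{i\in W\setminus\{s\}}\xi_i\ \ge0. \tag{17}$$

Thus $|\xi_s|\le|c_s|$. The terms $q\prod_{i\in W}\xi_i$ with $W\ni s$ all have the sign of $c_s$, and their sum $\xi_sS_s$ has modulus at most $|c_s|$.

An ordinary index shares a window with at most two special indices, so $\xi_m\le c_m+6\delta_1\le2L+1$. It follows that $c_m\le\xi_m\big(1+pL(2L+1)^{p-2}\big)$. Hence the ordinary $\xi_m$ lie in an interval $[c_*,C_*]\subset(0,\infty)$ that depends only on $M$ and $L$.

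**Step 2: an approximate solution.** Fix an integer $i_0$ and set

$$\tilde\xi_{l+pj}=Z_l(\mathbf a+jh\mathbf 1,q;h),\qquad \mathbf Z=\boldsymbol\alpha+\sum_{i=1}^{i_0}h^i\,\mathbf Z^{(i)}.$$

Insert this in the recurrence for $m=1,\dots,p$ and expand in $h$. The equation of order $h^0$ is (5). The equation of order $h^i$ expresses $\boldsymbol\Lambda\mathbf Z^{(i)}$ as a polynomial in $q$, the earlier coefficients and their derivatives. By Lemma 1, it defines $\mathbf Z^{(i)}$ as a holomorphic function on $\mathcal U$, real at real points.

The equation at $l+pj$ is the equation at $l$ with $\mathbf a$ replaced by $\mathbf a+jh\mathbf 1$. For small $\delta_1$, all these points lie in a compact subset of $\mathcal U$ on which $\alpha_1,\dots,\alpha_{p-1}$ are positive. So $\tilde\xi$ satisfies the recurrence with uniform error $O(h^{i_0+1})$. After enlarging $[c_*,C_*]$, independently of $i_0$ and of the small number $\delta_1$, the ordinary $\tilde\xi_m$ also lie in this interval for large $N$.

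**Step 3: stability.** Put $x_m=\log\xi_m$ at ordinary indices and eliminate the special ones by (17). The recurrence becomes

$$E_m(x):=e^{x_m}+q\sum_{\substack{W\ni m\\ W\cap p\mathbb Z=\emptyset}}e^{\sum_{i\in W}x_i}+\sum_sc_s\frac{\partial}{\partial x_m}\log\big(1+S_s(x)\big)=c_m.$$

The vector $\tilde x=\log\tilde\xi$ satisfies these equations with error $O(h^{i_0+1})$.

On the box $e^{x_i}\in[c_*,C_*]$, the matrix $(\partial E_m/\partial x_i)$ is symmetric, has bounded entries, and vanishes for $|m-i|>2p$. The three terms of $E_m$ contribute to it as follows.

- The first contributes at least $c_*\mathbf I$.
- The second contributes a positive semidefinite matrix.
- The Hessian of $\log(1+S_s)$ is the covariance matrix of a $\{0,1\}$-valued vector with at most $2p$ coordinates. It is therefore positive semidefinite with norm at most $p$. Each $x_m$ occurs in at most two of the $S_s$, so the third term contributes at least $-6p\delta_1\mathbf I$.

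Choose $\delta_1\le c_*/(12p)$. Average the matrix along the segment from $\tilde x$ to $x$, and restrict it to the ordinary indices with $|m|\le\sqrt N$. The resulting banded symmetric matrix $\mathbf A$ has spectrum in $[c_*/2,C]$.

The entries of $\mathbf A(x-\tilde x)$ are $O(h^{i_0+1})$, except within distance $2p$ of the two ends, where they are $O(1)$. The series $\mathbf A^{-1}=C^{-1}\sum_{j\ge0}(\mathbf I-\mathbf A/C)^j$ and the band structure give $|(\mathbf A^{-1})_{mi}|\le C'e^{-c|m-i|}$, as in [22]. Hence $x_m-\tilde x_m=O(h^{i_0+1})$ for ordinary $|m|\le2p$. With (17), we obtain

$$\xi_m=\tilde\xi_m+O(h^{i_0+1}),\qquad 1\le m\le p, \tag{18}$$

uniformly in $0<q\le L$.

**Step 4: the coefficients.** Both $\log\tau$ and $\theta\log\tau$ vanish at $q=0$. Integrating twice gives

$$\log\tau=N^2q\int_0^1(\log t)\,(\xi_1\cdots\xi_p)(tq)\,dt.$$

By (18), $h^2\log\tau$ has a uniform asymptotic expansion $f=\sum_{i\ge0}h^if_i$. The $f_i$ are holomorphic on $\mathcal U$ and vanish at $q=0$. Since $\theta^2f_0=-D$, we have $f_0=F_0$.

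Insert the expansion in (15). We obtain the identity of formal series in $h$

$$-\theta^2f=q\,a_1\cdots a_p\exp\Big(\partial^2f+\frac{h^2}{12}\partial^4f+\frac{h^4}{360}\partial^6f+\cdots\Big). \tag{19}$$

It holds first at interior points of $\mathcal K$ with rational $\mathbf a$, by letting $N$ run through multiples of a common denominator. It then holds on $\mathcal U$ by analyticity.

Equation (19) determines each Taylor coefficient of $f$ in $q$ from the preceding ones, and it is even in $h$. Therefore $f_i=0$ for odd $i$. At order $h^2$ it reads $(\theta^2+D\partial^2)f_2=-D\partial^4F_0/12$. Because $D=O(q)$, this equation also has at most one analytic solution that vanishes at $q=0$. By (10), $f_2=F_1$. With $F_g=f_{2g}$, this proves (11) for real $k$.

**Step 5: complex $k$.** Return to the unscaled variables, and let $F^{[g_0]}(k)$ be the exponent in (11). It is real on the real axis. Near the interval considered, its second derivative is bounded, for large $N$, by a constant $C_0$ independent of $g_0$. Since $|\tau(x+\imath y)|\le\tau(x)$, the function $\Delta=\tau e^{-F^{[g_0]}}-1$ satisfies

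$$|\Delta(x)|\le CN^{-2g_0},\qquad |\Delta(x+\imath y)|\le3e^{C_0y^2/2}.$$

Consider the two half-discs with center $x$ and radius $3\sqrt{A\log N}$. Seen from $x+\imath y$ with $|y|\le\sqrt{A\log N}$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac13>\frac12$. The two-constants theorem gives

$$|\Delta(x+\imath y)|\le CN^{-g_0+9AC_0/4}.$$

Apply this bound with a sufficiently large order in place of $g_0$, and absorb the extra terms of the exponent into the error. This proves (11). ∎

## V. Asymptotic Outage Probability

### A. A Uniform Formula with Relative Error

The following proposition is the main result.

**Proposition 3.** *Fix $M\ge1$, $K\ge1$ and $\varepsilon>0$. There are positive constants $\delta,\delta',C,N_0$, depending only on $M,K,\varepsilon$, such that the following holds for the channel (1) under (2), when $N\ge N_0$. For every rate*

$$\varepsilon N\le r\le\mu+\delta N,$$

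*the equation $\rho(k)=r$ has a unique solution $k\ge-\delta'N$. Put*

$$w=\operatorname{sgn}(k)\sqrt{-2\big(F_0(k)+kr\big)},\qquad \widehat P(r)=\Phi(-w)+\phi(w)\Big(\frac{e^{F_1(k)}}{k\sigma_k}-\frac1w\Big), \tag{20}$$

*where $\widehat P$ is defined by continuity at $k=0$. Then*

$$\big|P_{\rm out}(r)-\widehat P(r)\big|\le\frac C{N^2}\min\{P_{\rm out}(r),\,1-P_{\rm out}(r)\}. \tag{21}$$

*Proof.* See Appendix C. ∎

For $r>\mu+\delta N$, monotonicity gives $P_{\rm out}(r)=1-O(e^{-cN^2})$. Thus $P_{\rm out}(r)$ itself is determined with relative error $O(N^{-2})$ at every rate $r\ge\varepsilon N$.

The proof shows that $|k|\asymp|w|\asymp|\mu-r|$ and that the factor multiplying $\phi(w)$ in (20) is $O(1/N)$. For $r=\mu+\sigma_0x$ with $x$ bounded, the bound $\partial_p^3F_0=O(1/N)$ gives $w=-x+O(1/N)$. Hence $P_{\rm out}(r)=\Phi(x)+O(1/N)$, which contains the capacity CLT of [5]. Far below the mean, the formula takes the following form.

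**Corollary 2.** *In the regime (2), uniformly for $\varepsilon N\le r\le\mu-\varepsilon N$,*

$$P_{\rm out}(r)=\frac{\exp\big(F_0(k)+kr+F_1(k)\big)}{\sqrt{2\pi}\,k\,\sigma_k}\big(1+O(N^{-2})\big),\qquad \rho(k)=r. \tag{22}$$

*Proof.* Here $k\asymp w\asymp N$ and $\Phi(-w)=\phi(w)\big(w^{-1}+O(w^{-3})\big)$. ∎

If all $n_l$ equal $N$, the curve (22) can be traced without solving any equation. With $u=u_{1p}$ as parameter, (5) gives

$$\alpha_1=\dots=\alpha_{p-1}=N(u/\gamma)^{1/M},\qquad \alpha_p=\frac{N-(1+u)\alpha_1}{Mu},\qquad k=\big(1+(M+1)u\big)\alpha_p.$$

### B. Consequences for the Finite-SNR Tradeoff

The finite-SNR DMT concerns the slope of $-\log P_{\rm out}$ against $\log\gamma$, when the rate is a fixed fraction of $\mu$. In [5] it is approximated by using the Gaussian law. Corollary 2 supplies the exact exponent.

**Corollary 3.** *Fix $M$ and the ratios $n_l/N$. For $0<m<1$ and $\gamma>0$, let $\rho(k)=m\mu$ and $\mathcal E(m,\gamma)=-\big(F_0(k)+km\mu\big)/N^2$, which does not depend on $N$. Then, locally uniformly in $(m,\gamma)$,*

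$$-\log P_{\rm out}(m\mu)=N^2\mathcal E+\log N+O(1),\qquad N^2\frac{\partial\mathcal E}{\partial\log\gamma}=D+B_2-mkb. \tag{23}$$

*Here $D$ and $B_2$ are evaluated at $k$, and $b$ is as in (12). For each $\gamma$ and all $m$ outside a discrete subset of $(0,1)$, the quantity*

$$N^{-2}\log\frac{P_{\rm out}(m\mu)}{\Phi\big((m-1)\mu/\sigma_0\big)}$$

*has a nonzero limit.*

*Proof.* The first formula in (23) follows from (22). The second follows from (9), because $F_0(k)+km\mu$ is stationary in $k$ and $\theta\mu=b$.

The function $\mathcal E$ is real-analytic in $m$. The variable $V$ of Appendix C satisfies $V\le\mathcal I$, so (31) and Markov's inequality give $P_{\rm out}(r)\le e^{CN^2}(r/N)^{cN^2}$. Hence $\mathcal E\to\infty$ as $m\to0$. The Gaussian exponent $(1-m)^2\mu^2/(2N^2\sigma_0^2)$ is bounded in $m$. The two analytic functions are therefore different, and they agree only on a discrete set. ∎

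## VI. Conclusions

For i.i.d. Rayleigh product channels of fixed depth, comparable dimensions and SNR in a compact subset of $(0,\infty)$, formula (20) gives the outage probability with relative error $O(N^{-2})$. It is valid from any fixed positive rate per antenna to slightly above the ergodic rate, and it requires only the polynomial system (5) and the equation $\rho(k)=r$. The results do not cover spatial correlation, a growing number of factors, unbounded SNR, or rates of order $o(N)$.

## Appendix A: Proof of Lemma 1

**Existence and analyticity.** If $a_p>0$, then (5) is the critical point equation of $\sum_l(\alpha_l+\beta_l-a_lx_l)$ in the variables $x_l=\log\alpha_l$. This function is coercive, and its Hessian $\boldsymbol\Lambda\operatorname{diag}(\boldsymbol\alpha)$ is positive definite. So the solution exists, is unique, and has $\det\boldsymbol\Lambda>0$.

If $a_p=0$, then $\alpha_p=0$ and $\alpha_l=a_l-\beta_p$ for $l<p$. The equation $\beta_p=q\prod_{l<p}(a_l-\beta_p)$ has exactly one root in $[0,\min_{l<p}a_l)$. The matrix $\boldsymbol\Lambda$ is block triangular, with determinant $(1+U_p)^2$. Since $u_{lj}=0$ for $l,j<p$, substitution gives $F_0=F_1=0$. The same holds at $q=0$.

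Uniqueness and the bounds $0\le\alpha_l\le a_l$ imply continuity on $\mathcal K$. The implicit function theorem and compactness give the holomorphic extension. By analyticity, it suffices to prove (9) and (10) for positive $\mathbf a$ and $q$.

**First derivatives.** Put

$$v=\log D,\qquad B=\sum_l\beta_l,\qquad s_l=\alpha_l-\beta_l=a_l-B,\qquad t_l=\alpha_l+\beta_l,$$

$$A_1=1-\sum_l\frac{\beta_l}{t_l},\qquad A_2=\sum_l\frac1{t_l},\qquad J=A_1^2+DA_2^2>0.$$

From $\alpha_l\beta_l=D$ we get

$$t_l\,dx_l=ds_l+\beta_l\,dv,\qquad t_l\,d\beta_l=D\,dv-\beta_l\,ds_l. \tag{24}$$

Insert these in $d\log q=dv-\sum_ldx_l$ and $dB=\sum_ld\beta_l$, and solve for $dv$ and $dB$:

$$J\,dv=A_1\,d\log q+\sum_l\frac{A_1+A_2\beta_l}{t_l}\,da_l,\qquad J\,dB=DA_2\,d\log q+\sum_l\frac{DA_2-A_1\beta_l}{t_l}\,da_l.$$

Substituting back into (24), and using $\beta_l=u_{lj}\alpha_j$ for $j\ne l$, gives

$$\theta\beta_l=\partial_lD,\qquad \theta x_l=-\partial_lB,\qquad \partial_j\beta_l=\frac{A_1(D-\beta_l\beta_j)+DA_2(\beta_l+\beta_j)}{Jt_lt_j}=\theta\log(1+u_{lj}). \tag{25}$$

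The last expression is symmetric in $j$ and $l$. Therefore $\partial\beta_l=\partial_lB=-\theta x_l$.

**The function $F_0$.** Let $f$ be the analytic solution of $\theta^2f=-D$ that vanishes at $q=0$. The operator $\theta$ is injective on analytic functions that vanish at $q=0$. So (25) gives

$$\theta\partial_lf=-\beta_l,\qquad \partial\partial_lf=\log(\alpha_l/a_l),\qquad \partial_j\partial_lf=-\log(1+u_{lj})\quad(j\ne l). \tag{26}$$

The function $f$ is homogeneous of degree two. Euler's relations for $\partial_lf$, $\theta f$ and $f$ read

$$\partial_lf=a_l\log\frac{\alpha_l}{a_l}+\sum_{j\ne l}(a_l-a_j)\log(1+u_{lj})+M\beta_l,$$

$$2\theta f=-\sum_la_l\beta_l+MD,\qquad 2f=\sum_la_l\partial_lf-M\theta f.$$

By (5), $\sum_la_l\beta_l=pD+2B_2$. Hence $\theta f=-D-B_2$ and $f=F_0$. Together with (26), this proves (9) and the first part of (10).

**The function $F_1$.** Let a prime denote $\partial$, and put $\mathcal L=\theta^2+D\partial^2$, $\omega=\sqrt D$ and $\chi_l=s_l+2\imath\omega$. The derivatives $s'=s_l'$ and $\chi'=\chi_l'$ do not depend on $l$. Summing the first two identities in (25) over $l$ gives $\theta s_l=-Dv'$ and $\theta v=s'$. Consequently,

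$$(\theta-\imath\omega\partial)\chi_l=0,\qquad |\chi'|^2=(\theta v)^2+\frac{(\theta B)^2}{D}=\frac1J,\qquad \mathcal L=(\theta+\imath\omega\partial)(\theta-\imath\omega\partial)+\frac{\imath\omega}2\chi'\,\partial.$$

Differentiating the first relation gives $(\theta-\imath\omega\partial)\log\chi'=\imath\omega'$. Therefore $\operatorname{Re}\mathcal L\log\chi'=-2\omega\omega''$, and

$$\mathcal L\log J=4\omega\omega''=2Dv''+Dv'^2. \tag{27}$$

The matrix $(\partial_jx_l)$ is the inverse of a Hessian, so it is symmetric and $\partial_lv=x_l'$. By (25), $\theta^2x_l=-(Dx_l')'$. Hence $\mathcal Lx_l=-Dv'x_l'$ and $\mathcal Lv=-Dv'^2$.

For all $l$ and $j$, including $l=j$, let $g_{lj}=\log\big(1+D/(\alpha_l\alpha_j)\big)$. We claim that

$$\mathcal Lg_{lj}=Dx_l'x_j'. \tag{28}$$

For $l\ne j$, (26) gives $\mathcal Lg_{lj}=\partial_l\partial_jD-D\,\partial_l\partial_jv=D\,\partial_lv\,\partial_jv$, as required. For $l=j$, we have $|\chi_l|=t_l$ and $g_{ll}=\log|\chi_l|-x_l$. By the factorization of $\mathcal L$ and (24),

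$$\mathcal L\log|\chi_l|=\operatorname{Re}\frac{\imath\omega\chi'^2}{2\chi_l}=\frac{D(s'^2-s_ls'v'-Dv'^2)}{t_l^2}=Dx_l'(x_l'-v').$$

Subtracting $\mathcal Lx_l$ proves (28).

Finally, $\boldsymbol\Lambda\operatorname{diag}(\boldsymbol\alpha)=\operatorname{diag}(t_l)+\mathbf 1(B\mathbf 1-\boldsymbol\beta)^{\rm T}-\boldsymbol\beta\mathbf 1^{\rm T}$. This rank-two perturbation has determinant $J\prod_lt_l$, because $B-\sum_l\beta_l^2/t_l=DA_2$. Hence

$$24F_1=-\log J-\sum_{l,j}g_{lj}-2v+2\log(q\,a_1\cdots a_p).$$

Apply $\mathcal L$ and use (27), (28) and $\sum_lx_l'=v'$. The terms $Dv'^2$ cancel, leaving

$$24\,\mathcal LF_1=-2D\Big(v-\sum_l\log a_l\Big)''=-2D\,\partial^4F_0.\qquad∎$$

## Appendix B: Proof of Lemma 2

By continuity, we may assume that $k$ is not an integer. The symbol $\propto$ means equality up to a nonzero factor independent of $q$.

**A Hankel representation.** Choose $l_0<p$ with $n:=n_{l_0}=\min_ln_l$, and put $\nu_l=a_l-n+1$ for $l\ne l_0$. Let $Y$ be a product of independent unit-scale gamma variables with shapes $\nu_l$, $l\notin\{l_0,p\}$. Fix one such index $l_1$, and let $\psi_j$ be the density of $Y$ when $\nu_{l_1}$ is replaced by $\nu_{l_1}+j$.

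We use the following published result. The $n$ nonzero eigenvalues of $\mathbf G^\dagger\mathbf G$ have joint density proportional to

$$\prod_{i<j}(x_j-x_i)\,\det[\psi_{j-1}(x_i)]_{i,j=1}^n.$$

This is proved in [4]; see [23] for its independence of the order of the dimensions.

Put $f_{\boldsymbol\nu}(q)=\mathbb E(1+qY)^{-\nu_p}$. Differentiation and integration by parts give

$$(\theta+\nu_l)f_{\boldsymbol\nu}=\nu_lf_{\boldsymbol\nu+\mathbf e_l}\quad(l\ne l_0),\qquad \theta f_{\boldsymbol\nu}=-q\Big(\prod_{l\ne l_0}\nu_l\Big)f_{\boldsymbol\nu+\mathbf 1}.$$

Replace the Vandermonde determinant of the $x_i$ by that of the $1+qx_i$, and apply Andréief's identity. Row and column operations based on the first relation then give

$$q^{\binom n2}\tau(\mathbf a)\propto\det\big[f_{\boldsymbol\nu+i\mathbf e_p+j\mathbf e_{l_1}}\big]_{i,j=0}^{n-1}\propto H_n[f_{\boldsymbol\nu}],\qquad H_n[f]:=\det[\theta^{i+j}f]_{i,j=0}^{n-1}. \tag{29}$$

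**Determinant identities.** Let $g=(\theta+\lambda)f$ with $\lambda$ a real constant. Wherever the denominators are nonzero,

$$\theta^2\log H_n[f]=\frac{H_{n+1}[f]H_{n-1}[f]}{H_n[f]^2}, \tag{30a}$$

$$\theta\log\frac{H_n[g]}{H_n[f]}=\frac{H_{n+1}[f]H_{n-1}[g]}{H_n[f]H_n[g]}, \tag{30b}$$

$$\lambda+\theta\log\frac{H_n[f]}{H_{n-1}[g]}=\frac{H_n[g]H_{n-1}[f]}{H_n[f]H_{n-1}[g]}. \tag{30c}$$

Since $H_n[q^\lambda f]=q^{n\lambda}H_n[f]$, it suffices to check these for $\lambda=0$. Identity (30a) is the Desnanot–Jacobi identity. Identity (30b) is Jacobi's Wronskian identity, with common functions $\theta f,\dots,\theta^{n-1}f$ and additional functions $f$ and $\theta^nf$.

For (30c), consider the matrix $(\theta^{i+j}f)$ with $0\le i\le n$ and $0\le j<n$. Let $[i]$ be the minor that omits row $i$, and let $[i,j]$ omit rows $i,j$ and the last column. The Plücker relation

$$[0]\,[n-1,n]-[n-1]\,[0,n]+[n]\,[0,n-1]=0$$

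reads $H_n[g]H_{n-1}[f]-H_{n-1}[g]\,\theta H_n[f]+H_n[f]\,\theta H_{n-1}[g]=0$, which is (30c).

**Application to $\tau$.** Equations (29) and (30a) give (15), up to a constant factor on the right-hand side. For (13) and (14) there are two cases.

*Case 1: $l_0$ can be chosen different from $l$.* Take $f=f_{\boldsymbol\nu}$ and $\lambda=\nu_l$. For $j\in\{-1,0,1\}$,

$$H_{n+j}[f]\propto q^{\binom{n+j}2}\tau(\mathbf a+j\mathbf 1),\qquad H_{n+j}[g]\propto q^{\binom{n+j}2}\tau(\mathbf a+\mathbf e_l+j\mathbf 1).$$

Then (30b) gives (13). Since $\nu_l+n-1=a_l$, (30c) gives (14).

*Case 2: $l<p$ and $n_l$ is the unique smallest dimension.* Take $f=f_{\boldsymbol\nu-\mathbf 1}$ and $\lambda=0$, so that $g\propto qf_{\boldsymbol\nu}$. Now

$$H_{n+1+j}[f]\propto q^{\binom{n+1+j}2}\tau(\mathbf a+\mathbf e_l+j\mathbf 1),\qquad H_{n+j}[g]\propto q^{\binom{n+1+j}2}\tau(\mathbf a+j\mathbf 1).$$

Then (30b) gives (14), and (30c) with $n+1$ in place of $n$ gives (13).

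In both cases the right-hand sides are obtained up to factors independent of $q$. The function $\tau$ is smooth on $q\ge0$, with $\tau(\mathbf a)=1-q\,a_1\cdots a_p+O(q^2)$. Letting $q\downarrow0$ shows that the factors are those stated in (13)–(15). ∎

## Appendix C: Proof of Proposition 3

**The saddle point.** For $k\ge0$, at least two of the $u_{lp}$ are positive, so $\rho'(k)=-\sigma_k^2<0$. By (5), $\beta_l\le KN$ for $l<p$, and hence $\alpha_p\ge k-pKN$. Since $u_{lp}=\beta_l/\alpha_p$, formula (8) gives

$$\rho(k)\le\sum_{l<p}n_lu_{lp}\le\frac{pK^2N^2}{k-pKN}\qquad(k>pKN).$$

Fix $L\ge2K^{M+1}$ so large that $\rho(LN/2)<\varepsilon N$, and let $\delta_1$ be as in Proposition 1.

By compactness in the scaled variables, there is $\delta'\in(0,\delta_1/4]$ with the following property. On a convex complex neighborhood $\mathcal N$ of $[-\delta'N,LN/2]$, of width $cN$, the functions $\partial_p^2F_0$ and $F_1$ are bounded and $\operatorname{Re}\partial_p^2F_0\ge c$. For small $\delta$, the solution $k$ therefore exists, is unique, lies in this interval, and satisfies $|k|\asymp|\mu-r|$.

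To invert the Laplace transform, we need a bound away from the real axis.

**Lemma 3.** *Under (2), for large $N$, $-\delta_1N/4\le k\le LN/2$ and $|y|\ge1$,*

$$|\tau(k+\imath y)|\le\tau(k)\Big(e^{-c\min(y^2,\,N|y|)}+e^{-N^2}y^{-2}\Big).$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $q\mathbf G^\dagger\mathbf G$, and let $V=\sum_i\lambda_i/(1+\lambda_i)$. We first show that

$$\mathbb E\,(N/V)^{cN^2}\le e^{CN^2}. \tag{31}$$

Let $\mathbf G'$ consist of the first $n'=\lfloor\frac12\min n_l\rfloor$ columns of $\mathbf G$, and put $Q=\det(q\mathbf G'^\dagger\mathbf G')$. Interlacing and the arithmetic-geometric mean inequality give $V\ge n'(Qe^{-\mathcal I})^{1/n'}$.

By successive QR decompositions, $q^{-n'}Q$ is distributed as a product of independent gamma variables with shapes $n_l-i$, where $2\le l\le p-1$ and $0\le i<n'$. All these shapes exceed $n'$. Take $s\asymp N$ with $2s\le\min(\delta_1N,n'/2)$. The moment of order $-2s$ of each gamma variable is at most $(cN)^{-2s}$, so $\mathbb E\,Q^{-2s}\le e^{CN^2}$. Also $\tau(-2s)\le e^{CN^2}$ by Proposition 1. The Cauchy–Schwarz inequality gives $\mathbb E(n'/V)^{sn'}\le e^{CN^2}$, which implies (31).

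By symmetry, assume $y\ge1$. The variable $X=\operatorname{Tr}\mathbf G_1^\dagger\mathbf G_1$ is gamma distributed with shape $n_1n_2$, and it is independent of the family $(\lambda_i/X)$. In the integral over $X$, rotate the contour to $e^{-\imath\vartheta}(0,\infty)$, where $0<\vartheta\le1/2$. The integrand is analytic and decays exponentially in the sector swept out. For $\lambda\ge0$,

$$(1+\lambda)\cos\frac\vartheta2\le|1+\lambda e^{-\imath\vartheta}|\le1+\lambda,\qquad \arg(1+\lambda e^{-\imath\vartheta})\le-\frac\vartheta2\,\frac{\lambda}{1+\lambda}.$$

Consequently,

$$|\tau(k+\imath y)|\le\mathbb E\exp\Big(-k\mathcal I+\big(X/2+CN^2\big)\vartheta^2-y\vartheta V/2\Big). \tag{32}$$

Let $\Omega=\{X\le C_1N^2,\ V\ge c_1N\}$. Take $\vartheta=\min(1/2,c_2y/N)$, with $c_2$ small in terms of $c_1$ and $C_1$. Then $\Omega$ contributes at most $\tau(k)e^{-c_1Ny\vartheta/4}$ to (32).

On the complement, use $X\vartheta^2/2\le X/8$ and $e^{-y\vartheta V/2}\le4c_2^{-2}y^{-2}(N/V)^2$. Each of $\tau(k)^{-1}$, $\mathbb E\,e^{-4k\mathcal I}$, $\mathbb E\,e^{X/2}$ and $\mathbb E(N/V)^8$ is at most $e^{CN^2}$. By Hölder's inequality with four factors, the complement contributes at most

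$$4c_2^{-2}y^{-2}\,\tau(k)\,e^{C'N^2}\Pr(\Omega^c)^{1/4},$$

where $C'$ does not depend on $c_1$ or $C_1$. By Markov's inequality, applied to $e^{X/2}$ and to (31), we can choose $c_1$ and $C_1$ so that $\Pr(\Omega^c)\le e^{-4(C'+2)N^2}$. This proves the lemma. ∎

**Truncation.** Lemma 3 at $k=0$ shows that $\mathcal I$ has a density. By continuity in $r$, we may therefore assume $k\ne0$. Laplace inversion gives

$$P_{\rm out}(r)-1_{\{k<0\}}=\frac1{2\pi\imath}\int_{k-\imath\infty}^{k+\imath\infty}\tau(z)e^{zr}\frac{dz}z.$$

Put $\Psi(z)=F_0(z)+zr$. Then $\Psi(0)=0$, $\Psi'(k)=0$ and $\Psi(k)=-w^2/2$. The bounds on $\Psi''$ give $|w|\asymp|k|$, and $|e^{\Psi(k+\imath y)}|\le e^{-w^2/2-cy^2}$ in $\mathcal N$.

Let $\Gamma=\{k+\imath y:|y|\le y_0\}$, where $y_0=\sqrt{A\log N}$ and $A$ is a large constant. Since $\tau(k)e^{kr}\le C\phi(w)$, Lemma 3 bounds the integral outside $\Gamma$ by $CN^{-3}\phi(w)$.

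By Proposition 1, $\tau e^{-F_0-F_1}-1$ is $O(N^{-2})$ on $\Gamma$ and on the unit disc, and it vanishes at $0$. By the Schwarz lemma, its quotient by $z$ is $O\big(N^{-2}/(1+|k|)\big)$ on $\Gamma$. As $|w|\le CN$, we obtain

$$P_{\rm out}(r)-1_{\{k<0\}}=\frac1{2\pi\imath}\int_\Gamma e^{\Psi+F_1}\frac{dz}z+O\Big(\frac{\phi(w)}{N^2(1+|w|)}\Big). \tag{33}$$

**Change of variable.** On $\mathcal N$, define

$$\zeta(z)=w+(z-k)\Big(2\int_0^1(1-t)\,\Psi''\big(k+t(z-k)\big)\,dt\Big)^{1/2}.$$

The radicand has real part at least $c$, so $\zeta$ is holomorphic. By Taylor's formula,

$$\Psi=\zeta^2/2-w\zeta,\qquad \zeta(0)=0,\qquad \zeta(k)=w,\qquad \zeta'(k)=\sigma_k.$$

On the real interval, $\zeta'=\Psi'/(\zeta-w)\ge c$. Since $\zeta=O(N)$, Cauchy's estimate gives $\zeta''=O(1/N)$. After reducing the width of $\mathcal N$ by a constant factor, we have $\operatorname{Re}\zeta'\ge c$ on $\mathcal N$, and hence $|\zeta(z)|\ge c|z|$.

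Because $F_1(0)=0$, the function

$$\eta(z)=\frac{e^{F_1(z)}}{z\,\zeta'(z)}-\frac1{\zeta(z)}$$

is holomorphic on $\mathcal N$. It is $O(1/N)$ for $|z|\ge cN$, and therefore everywhere by the maximum principle. Cauchy's estimates give $\eta'=O(N^{-2})$ and $\eta''=O(N^{-3})$ on $\Gamma$. For $z=k+\imath y\in\Gamma$, it follows that

$$\zeta=w+\imath\sigma_ky+O(y^2/N),\qquad \eta(z)=\eta(k)+\frac{\eta'(k)}{\sigma_k}(\zeta-w)+O(y^2N^{-3}). \tag{34}$$

The integral term in (33) equals

$$\frac1{2\pi\imath}\int_{\zeta(\Gamma)}e^{\zeta^2/2-w\zeta}\big(\zeta^{-1}+\eta\big)\,d\zeta.$$

The remainder for $\eta$ in (34) contributes $O(N^{-3}\phi(w))$. The path $\zeta(\Gamma)$ meets the real axis only at $w$, and its endpoints are within $O(y_0^2/N)$ of $w\pm\imath\sigma_ky_0$. In the other terms, we may therefore replace it by the line $w+\imath\mathbb R$. No pole is crossed, and for large $A$ the error is $O(N^{-3}\phi(w))$.

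On this line, the terms $\zeta^{-1}$, $1$ and $\zeta-w$ contribute $\Phi(-w)-1_{\{w<0\}}$, $\phi(w)$ and $0$, respectively. Since $\widehat P(r)=\Phi(-w)+\phi(w)\eta(k)$, we conclude that

$$P_{\rm out}(r)=\widehat P(r)+O\Big(\frac{\phi(w)}{N^2(1+|w|)}\Big). \tag{35}$$

**Relative error.** Suppose first that $|w|$ exceeds a large constant. By (35) and the expansion of the normal tail, $P_{\rm out}(r)$ for $k>0$, and $1-P_{\rm out}(r)$ for $k<0$, equal

$$\phi(w)\Big(\frac{e^{F_1(k)}}{|k|\sigma_k}+O\big(|w|^{-3}+N^{-2}|w|^{-1}\big)\Big)\asymp\frac{\phi(w)}{|w|}.$$

For bounded $w$, (35) and $\eta(k)=O(1/N)$ give $P_{\rm out}(r)=\Phi(-w)+O(1/N)$. In both cases,

$$\min\{P_{\rm out}(r),1-P_{\rm out}(r)\}\asymp\frac{\phi(w)}{1+|w|},$$

so (35) implies (21). ∎

## References

[1] D. Gesbert, H. Bölcskei, D. Gore and A. Paulraj, "Outdoor MIMO wireless channels: models and performance prediction," *IEEE Trans. Commun.*, vol. 50, 2002.

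[2] R. Müller, "On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] J. Hoydis, R. Couillet and M. Debbah, "Asymptotic analysis of double-scattering channels," arXiv:1105.1943.

[4] G. Akemann, J. R. Ipsen and M. Kieburg, "Products of rectangular random matrices: singular values and progressive scattering," *Phys. Rev. E*, vol. 88, 052118, 2013.

[5] Z. Zheng, L. Wei, R. Speicher, R. Müller, J. Hämäläinen and J. Corander, "Outage capacity of Rayleigh product channels: a free probability approach," arXiv:1502.05516.

[6] X. Zhang and S. Song, "Asymptotic mutual information analysis for double-scattering MIMO channels: a new approach by Gaussian tools," arXiv:2207.12709.

[7] X. Zhang and S. Song, "Mutual information density of massive MIMO systems over Rayleigh-product channels," arXiv:2210.08832.

[8] V. Gorin and Y. Sun, "Gaussian fluctuations for products of random matrices," arXiv:1812.06532.

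[9] S. Yang and J.-C. Belfiore, "Diversity-multiplexing tradeoff of double scattering MIMO channels," arXiv:cs/0603124.

[10] J. Tian, "Small-ball asymptotics of Gaussian matrix products: open Fermi shells and the Grassmannian," arXiv:2611.22414.

[11] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas and G. Caire, "Living at the edge: a large deviations approach to the outage MIMO capacity," arXiv:0907.5024.

[12] Y. Chen and M. R. McKay, "Perturbed Hankel determinants: applications to the information theory of MIMO wireless communications," arXiv:1007.0496.

[13] S. Li, M. R. McKay and Y. Chen, "On the distribution of MIMO mutual information: an in-depth Painlevé based characterization," arXiv:1301.5033.

[14] D. Bessis, C. Itzykson and J.-B. Zuber, "Quantum field theory techniques in graphical enumeration," *Adv. Appl. Math.*, vol. 1, 1980.

[15] J. S. Lew and D. A. Quarles, "Nonnegative solutions of a nonlinear recurrence," *J. Approx. Theory*, vol. 38, 1983.

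[16] A. Máté, P. Nevai and T. Zaslavsky, "Asymptotic expansions of ratios of coefficients of orthogonal polynomials with exponential weights," *Trans. Amer. Math. Soc.*, vol. 287, 1985.

[17] V. E. Adler, "Bogoyavlensky lattices and generalized Catalan numbers," arXiv:2202.02555.

[18] B. Louf, "Simple formulas for constellations and bipartite maps with prescribed degrees," arXiv:1904.05371.

[19] J. Bouttier, P. Di Francesco and E. Guitter, "Counting colored random triangulations," *Nucl. Phys. B*, vol. 641, 2002. See also P. Di Francesco, "Rectangular matrix models and combinatorics of colored graphs," arXiv:cond-mat/0208037.

[20] B. Dubrovin and Y. Zhang, "Bihamiltonian hierarchies in 2D topological field theory at one-loop approximation," *Commun. Math. Phys.*, vol. 198, 1998.

[21] R. Lugannani and S. Rice, "Saddle point approximation for the distribution of the sum of independent random variables," *Adv. Appl. Probab.*, vol. 12, 1980.

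[22] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[23] J. R. Ipsen and M. Kieburg, "Weak commutation relations and eigenvalue statistics for products of rectangular random matrices," *Phys. Rev. E*, vol. 89, 032106, 2014.
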